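# Maximal Recurrent Representation Insensitive Inference Systems Form a Dirichlet Continuum

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation insensitivity requires predictions about exchangeable categorical variables to be unaffected by how the categories are pooled or named. The Imprecise Dirichlet Multinomial Model was designed to satisfy this principle. We prove that the principle, in turn, produces Dirichlet distributions. Consider a coherent, representation insensitive inference system that is *recurrent*: a category that has been observed has lower probability one of being observed again. We show that there is a single number $s>-1$ such that, for every category set and every non-empty sample, the set of posteriors contains the Dirichlet distributions whose parameters are the observed counts, with $s$ added to any one observed category. When systems are compared through their lower previsions, the maximal recurrent ones therefore form an explicit continuum, indexed by $s\in(-1,\infty)\setminus\{1\}$. This is an imprecise counterpart of the Johnson–Carnap theorem, and it assumes nothing about the form or number of the priors.

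If recurrence is weakened to a single positive posterior lower probability for two different outcomes, Dirichlet posteriors are still forced whenever all non-zero counts exceed a fixed threshold. We also prove, without either assumption, that the coherent systems that are both representation insensitive and specific have exactly two maximal elements at the level of lower previsions. One of them is the Haldane system.

## 1. Introduction

A subject has observed some exchangeable variables with values in a finite set of categories, and wants to predict the next ones. De Finetti's Representation Theorem leaves him free to use any prior on the simplex. The classical way to narrow this choice is due to Johnson (1932) and Carnap (1952); see Zabell (1982). Suppose that there are at least three categories, and that the predictive probability of a category depends only on its own count and on the sample size. Then, limiting cases aside, the prior must be a Dirichlet distribution.

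The resulting predictions depend on how the categories were chosen. Walley (1996) proposed to forbid such dependence, and showed that this can be done with a *set* of Dirichlet priors. This led to the Imprecise Dirichlet Multinomial Model, or IDMM (Walley & Bernard, 1999). It also raised a foundational question. Is the Dirichlet family merely a convenient way to satisfy Walley's principle, or does the principle force it on us?

Earlier answers concern restricted classes of models, or the next observation only. De Cooman, Miranda, and Quaeghebeur (2009) showed that precise representation insensitive predictions must be relative frequencies. They singled out the IDMM among immediate prediction models of a postulated mixture form, and left open how unique it is in general. Mangili and Benavoli (2013) explored near-ignorance models built on other distributions. The closest work is by De Cooman, De Bock, and Diniz (2015), henceforth DDD, who introduced the general notion of an *inference system*. They tried to characterise the IDMM as a most conservative system satisfying representation insensitivity and a second principle, specificity, and found counterexamples. They recovered its immediate predictions by adding a concavity requirement, and asked what other systems there might be.

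We answer the foundational question by looking at the most *precise* systems. Our extra assumption, recurrence, says only that what has been observed is expected to be observed again. Every coherent, representation insensitive and recurrent system then contains the posteriors

$$\operatorname{Dirichlet}(m+se^a),$$

where $m$ is the vector of counts and $e^a$ is the unit vector of any observed category. The number $s$ depends on neither the sample nor the category set. These posteriors form a representation insensitive system on their own, so we obtain a complete list of the maximal recurrent systems. Both the Dirichlet shape and Walley's hyperparameter are conclusions here, and the result covers predictions about any number of future observations.

Johnson's argument is not available for this purpose, because representation insensitivity constrains a set of priors as a whole and not its individual members. Our result is closer in spirit to the theorem of Krivine (1976), which finds approximate copies of some $\ell_p$ norm among the blocks of an arbitrary basic sequence. We find the density $\theta_a^s$ among the poolings of an arbitrary prior on very many categories. Our last step, a search for a common eigenvector of commuting operators, borrows its idea from Lemberg's (1981) proof of that theorem.

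Section 2 recalls the framework, and Section 3 introduces recurrence. Section 4 presents the systems that turn out to be maximal. The main results are in Section 5. In Section 6 we add specificity and drop recurrence. Section 7 uses both classifications to decide which assessments are compatible with the principles, and Section 8 concludes. Appendix A collects two standard tools, and Appendix B contains the proofs of our results.

## 2. Inference Systems

The material in this section is taken from DDD, apart from the ordering in Section 2.3.

### 2.1 Coherence

A *category set* is a finite non-empty set $A$. We write $\Sigma_A$ for the simplex of probability mass functions on $A$, $e^a$ for its vertices, and $\mathcal V(A)$ for the polynomials on it. For $B\subseteq A$, we identify $\Sigma_B$ with a face of $\Sigma_A$, and let $\alpha_B:=\sum_{a\in B}\alpha_a$ for any $\alpha\in\mathbb R^A$. For a count vector $m\in\mathbb N_0^A$, let $\theta^m:=\prod_a\theta_a^{m_a}$ and $A[m]:=\{a:m_a>0\}$.

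**Definition 1.** A *coherent inference system* $\Phi$ assigns to every category set $A$ a set $\Phi(A)\subseteq\mathcal V(A)$ that is closed under positive linear combinations, contains every monomial $\theta^m$, and does not contain $0$.

A gamble on future observations, with expectation $p(\theta)$ under independent sampling from $\theta$, is desirable after observing counts $m$ when $p\theta^m\in\Phi(A)$. Every coherent exchangeable model for an infinite sequence has this form (De Cooman & Quaeghebeur, 2012). The associated lower previsions are

$$\underline H_A(p|m):=\sup\{c\in\mathbb R:(p-c)\theta^m\in\Phi(A)\}.$$

They are coherent, and they satisfy

$$\underline H_A(p|m)>0\ \Rightarrow\ p\theta^m\in\Phi(A)\ \Rightarrow\ \underline H_A(p|m)\geq0.\tag{1}$$

Let $\mathcal M_A(m)$ be the set of *posteriors*: the Borel probability measures $P$ on $\Sigma_A$ with $\int p\,dP\geq\underline H_A(p|m)$ for all $p$. By the Hahn–Banach and Riesz theorems, it is the unique non-empty, convex and weakly compact set with lower envelope $\underline H_A(\cdot|m)$. We drop the subscript $A$ when it is clear.

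### 2.2 Two Inference Principles

For an onto map $\rho\colon A\to D$, define the pooling map by $R_\rho(\alpha)_z:=\sum_{\rho(a)=z}\alpha_a$. A coherent system is *representation insensitive* if

$$(p\circ R_\rho)\,\theta^m\in\Phi(A)\iff p\,\vartheta^{R_\rho(m)}\in\Phi(D)\tag{RI}$$

for all such $\rho$, all $p\in\mathcal V(D)$ and all $m\in\mathbb N_0^A$. It is *specific* if

$$q\,\theta^m\in\Phi(A)\iff q\,\vartheta^{m|_B}\in\Phi(B)\tag{SP}$$

for all category sets $B\subseteq A$, all homogeneous polynomials $q$ in the variables indexed by $B$, and all $m\in\mathbb N_0^A$. These are the characterisations in Theorems 7 and 11 of DDD. We write $\mathbb C_{\mathrm r}$ for the class of coherent representation insensitive systems, and $\mathbb C_{\mathrm{rs}}$ for the subclass of specific ones.

We use two facts about systems in $\mathbb C_{\mathrm r}$ (DDD, Theorems 4 and 14). First, their prior model for one observation is vacuous. So $\mathcal M_A(0)$ contains the point mass at every vertex, and

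$$\underline H_A(p|0)\leq\min_{a\in A}p(e^a).\tag{2}$$

Second, the lower probability of a non-trivial event that has occurred $k$ times in $n$ observations is a number $\varphi(n,k)$ that is non-increasing in $n$.

### 2.3 Comparing Inference Systems

We say that $\Phi'$ *dominates* $\Phi$, and write $\Phi\preceq\Phi'$, if $\underline H_A(p|m)\leq\underline H'_A(p|m)$ for all $A$, $p$ and $m$. Equivalently, $\mathcal M'_A(m)\subseteq\mathcal M_A(m)$ for all $A$ and $m$. Two systems are *equivalent* if each dominates the other. A system is *maximal* in a class if it is equivalent to every member that dominates it. This ordering takes all prior and posterior lower previsions into account, but ignores any further boundary structure of the cones $\Phi(A)$.

*Running Example.* A coin has landed heads once and tails once. The lower probability that the next two tosses differ is

$$\Delta:=\underline H_{\{H,T\}}(2\theta_H\theta_T|(1,1)).$$

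Coherence allows values up to $1/2$. We shall find out how much of this range the inference principles leave. ◊

## 3. Recurrence

Some members of $\mathbb C_{\mathrm r}$, such as the vacuous system, take no notice of the data. The following conditions exclude them.

**Definition 2.** Let $\kappa\in\mathbb N$. A coherent system is *$\kappa$-recurrent* if

$$\lim_{n\to\infty}\underline H_A\big(1-(1-\theta_a)^n\,\big|\,m\big)=1\quad\text{whenever }m_a\geq\kappa,$$

and *recurrent* if it is $1$-recurrent. It is *non-degenerate* if $\underline H_{\{H,T\}}(\theta_H\theta_T|m)>0$ for at least one count vector $m$, and *degenerate* otherwise.

The quantity in the limit is the lower probability that $a$ appears among the next $n$ observations. No rate of convergence is required. The IDMM, the skeptical IDMM and the Haldane system of DDD are all recurrent, and so is any system that dominates a recurrent one.

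Non-degeneracy asks for a single bet. After some sequence of coin tosses, the subject must be willing to bet, at some odds, that the next two tosses differ. Representation insensitivity spreads this one commitment over all category sets.

**Proposition 3.** *A system in $\mathbb C_{\mathrm r}$ is non-degenerate if and only if it is $\kappa$-recurrent for some $\kappa$.*

## 4. The Pointed Dirichlet Inference Systems

Let $\operatorname{Di}_A(p|\alpha)$ be the expectation of $p$ under the Dirichlet distribution with parameter $\alpha$. If some components of $\alpha$ are zero, this distribution lives on the face spanned by the others. We also let $\operatorname{Di}_A(p|m+\infty e^a):=p(e^a)$.

**Proposition 4.** *For every $s\in(-1,\infty]$ there is a system $\Psi^s\in\mathbb C_{\mathrm r}$ with lower previsions*

$$\underline H^s_A(p|m)=\min_{a\in A[m]}\operatorname{Di}_A(p|m+se^a)\ \text{ for }m\neq0,\qquad \underline H^s_A(p|0)=\min_{a\in A}p(e^a).\tag{3}$$

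*It is recurrent if $s$ is finite. The system $\Psi^\infty$ is degenerate and specific.*

We call $\Psi^s$ the *pointed Dirichlet system* with parameter $s$. Its subject adds a weight $s$ to one of the observed categories, and is undecided about which one. If an event has occurred $k$ times in $n$ observations, with $0<k<n$, then for finite $s$ its probability interval has endpoints

$$\frac{k}{n+s}\quad\text{and}\quad\frac{k+s}{n+s}.$$

For $s>0$ this is Walley's interval. The system $\Psi^0$ is equivalent to the Haldane system $\Phi_{\mathrm H}\in\mathbb C_{\mathrm{rs}}$ (DDD, Section 14), whose posteriors are those of Rubin's (1981) Bayesian bootstrap. A subject who uses $\Psi^\infty$ believes that one of the observed categories will be repeated for ever.

*Running Example.* For finite $s$, the system $\Psi^s$ gives

$$\Delta=\frac{2(1+s)}{(2+s)(3+s)}.\tag{4}$$

For $s>0$, DDD (Example 1) found the same value for Walley and Bernard's original IDMM. ◊

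## 5. Characterisation of the Maximal Recurrent Systems

Our main result says that Dirichlet posteriors cannot be avoided.

**Theorem 5.** *Let $\Phi\in\mathbb C_{\mathrm r}$ be $\kappa$-recurrent. Then there is a real number $s>-\kappa$ such that*

$$\underline H_A(p|m)\leq\operatorname{Di}_A(p|m+se^a)$$

*for every category set $A$, every $p\in\mathcal V(A)$, every count vector $m\neq0$ whose non-zero components are at least $\kappa$, and every $a\in A[m]$.*

By Proposition 3, the theorem applies to every non-degenerate system in $\mathbb C_{\mathrm r}$. The example of $\Psi^\infty$ shows that non-degeneracy cannot be dropped. For $\kappa=1$ all non-empty samples are covered, and we obtain a classification.

**Theorem 6.** *Every recurrent system in $\mathbb C_{\mathrm r}$ is dominated by one of the systems*

$$\Psi^s,\qquad s\in(-1,\infty)\setminus\{1\}.$$

*These systems are pairwise incomparable. Up to equivalence, they are exactly the maximal elements of $\mathbb C_{\mathrm r}$ that are recurrent.*

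The value $s=1$ is missing because a Haldane posterior is a mixture of its own one-step updates, so $\Psi^0$ strictly dominates $\Psi^1$.

The proof of Theorem 5 has three stages, which we outline here.

First, we associate with $\Phi$ a cone of possibly improper priors on each simplex. These cones are closed under pooling categories and conditioning on the proportions within the pooled classes. This forces every prior to spread its mass, with bounds that hold whatever the number of categories (Appendix B.3).

Second, we construct a prior on $\{0,\dots,d\}$ that differs from Haldane's only through $\theta_0$ (Appendix B.4). This is the main step. We start from an arbitrary prior on a very large category set, and pool its categories at random into $d+1$ classes. Class $0$ receives categories whose chances range over many orders of magnitude, in randomly fluctuating numbers. These fluctuations hide how the remaining chance is divided among the other classes.

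Third, pooling category $0$ with another one acts on such priors as a dilation of $\theta_0$. The dilations commute, and a common eigenvector has density $\theta_0^s$ (Appendix B.5).

## 6. Adding Specificity

Under specificity only two maximal systems remain, and no assumption of recurrence is needed.

**Theorem 7.** *Let $\Phi\in\mathbb C_{\mathrm{rs}}$. If $\Phi$ is non-degenerate, then $\Phi\preceq\Phi_{\mathrm H}$. If it is degenerate, then $\Phi\preceq\Psi^\infty$. Up to equivalence, $\Phi_{\mathrm H}$ and $\Psi^\infty$ are the two maximal elements of $\mathbb C_{\mathrm{rs}}$.*

So any two subjects with non-degenerate systems in $\mathbb C_{\mathrm{rs}}$ have compatible predictions after every non-empty sample. All their predictive intervals contain the value given by the Bayesian bootstrap.

## 7. Consistency of Assessments

DDD propose to combine local assessments with inference principles by taking the most conservative system that satisfies both. This presupposes that some system does, which is a condition on infinitely many category sets at once. Our classifications reduce it to at most one real variable.

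**Corollary 8.** *Consider any family of assessments $\underline H_{A_j}(p_j|m_j)\geq c_j$.*

1. *Some recurrent system in $\mathbb C_{\mathrm r}$ satisfies them all if and only if $\Psi^s$ does for some $s\in(-1,\infty)$.*
2. *Some system in $\mathbb C_{\mathrm{rs}}$ satisfies them all if and only if $\Psi^0$ or $\Psi^\infty$ does.*

*For finitely many assessments with rational data, both questions are decidable.*

*Running Example.* The right-hand side of (4) is largest at $s=\sqrt2-1$. Every recurrent system in $\mathbb C_{\mathrm r}$ therefore has

$$\Delta\leq6-4\sqrt2\approx0.343.$$

Every system in $\mathbb C_{\mathrm{rs}}$ has $\Delta\leq1/3$. Both bounds are attained. ◊

## 8. Conclusion

A subject who accepts exchangeability, representation insensitivity and recurrence can always sharpen his lower previsions to those of a pointed Dirichlet system, and cannot go beyond the systems listed in Theorem 6. In this sense Walley's principle does for sets of priors what Johnson's postulate does for a single prior.

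Three questions remain open. We have not classified the maximal elements of $\mathbb C_{\mathrm r}$ that fail to be recurrent. We have not determined the maximal systems for the finer ordering by inclusion of the cones $\Phi(A)$. Finally, the number $s$ in Theorem 5 need not be unique, and we do not know which sets of values can occur.

## Appendix A. Two Standard Tools

### A.1 The Haldane Measure

The *Haldane measure* on the interior of $\Sigma_A$ is $\mathrm{Ha}_A:=\prod_a\theta_a^{-1}\,d\theta$. It is the unit mass if $|A|=1$. For $A=\{0,\dots,d\}$, it is Lebesgue measure in the *log-ratio coordinates* $t_a:=\log(\theta_a/\theta_0)$. The Dirichlet distribution with positive parameter $\alpha$ is proportional to $\theta^\alpha\,\mathrm{Ha}_A$.

For an onto map $\rho\colon A\to D$, an interior point $\theta$ is described by $\vartheta:=R_\rho(\theta)$ and the *proportions* $r_a:=\theta_a/\vartheta_{\rho(a)}$. The vector $r$ ranges over a product of open simplices. In these coordinates

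$$\theta^m=r^m\vartheta^{R_\rho(m)},\qquad \mathrm{Ha}_A=\mathrm{Ha}_D\otimes\bigotimes_{z\in D}\mathrm{Ha}_{\rho^{-1}(z)}.\tag{5}$$

The second identity holds because the change of log-ratio coordinates has unit Jacobian.

### A.2 Translating a Brownian Motion

For a standard Brownian motion $\beta$ on $[0,T]$, we use the bound $\mathbb P(\sup|\beta|>a)\leq2e^{-a^2/2T}$ and the following familiar consequence of the theorem of Cameron and Martin (1944).

**Lemma 9.** *Let $\Gamma$ be a positive Borel function on $C[0,T]$ with $\sup\Gamma\leq e^L\inf\Gamma$. If $w\in C^1[0,T]$ and $w(0)=0$, then*

$$|\log\mathbb E\,\Gamma(\beta+w)-\log\mathbb E\,\Gamma(\beta)|\leq\sqrt{2L}\,\|w'\|_{L^2}.$$

*Proof of Lemma 9.* Normalise so that $1\leq\Gamma\leq e^L$, and let $a:=\|w'\|_{L^2}$. The claim is trivial unless $0<a<\sqrt{2L}$. The Cameron–Martin theorem gives $\mathbb E\,\Gamma(\beta+w)=\mathbb E[\Gamma(\beta)Z]$, where $\log Z$ is normal with mean $-a^2/2$ and variance $a^2$. For $q>1$, Hölder's inequality bounds this by $e^{L/q+(q-1)a^2/2}\,\mathbb E\,\Gamma(\beta)$. Take $q=\sqrt{2L}/a$. For the reverse inequality, apply this bound to $\Gamma(\cdot+w)$ and $-w$. □

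## Appendix B. Proofs

We write $R_\rho P$ for the image of a measure $P$, and $\mathcal C_A(m)$ for the weakly closed convex cone of non-negative multiples of members of $\mathcal M_A(m)$.

### B.1 Proofs of Results in Section 3

**Lemma 10.** *Let $\Phi\in\mathbb C_{\mathrm r}$.*

1. *$R_\rho\mathcal M_A(m)=\mathcal M_D(R_\rho(m))$ for every onto map $\rho\colon A\to D$.*
2. *$\theta^k\mathcal C_A(m)\subseteq\mathcal C_A(m+k)$, with equality if $\underline H_A(\theta^k|m)>0$.*
3. *If $m\neq0$ and $B=A[m]$, then $\mathcal M_B(m|_B)\subseteq\mathcal M_A(m)$.*

*Proof of Lemma 10.* For part 1, both sets are convex and compact, and by (RI) they have the same lower envelope.

For part 2, let $P\in\mathcal M(m)$ and $c<\underline H(p|m+k)$. Then $(p-c)\theta^{k+m}\in\Phi(A)$, so $\int(p-c)\theta^k\,dP\geq0$. This proves the inclusion. If $\underline H(\theta^k|m)>0$, the normalised measures $\theta^kP$ form a convex compact set $\mathcal M'$. For $c<\min_{P'\in\mathcal M'}\int p\,dP'$ we have $\underline H((p-c)\theta^k|m)>0$, and so $c\leq\underline H(p|m+k)$ by (1). Hence $\mathcal M'$ and $\mathcal M(m+k)$ have the same lower envelope.

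For part 3, let $P\in\mathcal M_B(m|_B)$ and $b\in B$. Add $n$ disjoint unobserved copies of $A\setminus B$ to $B$. By part 1, there is a posterior on this larger set that becomes $P$ when all copies are pooled with $b$. One copy has expected total chance at most $1/n$. Keep that copy and pool the others with $b$. This gives members of $\mathcal M_A(m)$ that converge weakly to $P$ as $n\to\infty$. □

*Proof of Proposition 3.* By Dini's theorem on the compact set $\mathcal M(m)$, $\kappa$-recurrence is equivalent to

$$P(\theta_a=0)=0\quad\text{for all }P\in\mathcal M(m),\text{ whenever }m_a\geq\kappa.\tag{6}$$

If (6) holds, then $\underline H(\theta_H\theta_T|(\kappa,\kappa))>0$ by compactness.

Conversely, let $\underline H(\theta_H\theta_T|(k,\ell))>0$. Every member of $\mathcal M(k,\ell)$ charges the interior, so every monomial has positive lower prevision given $(k,\ell)$. By Lemma 10.2, no member of $\mathcal M(k',\ell')$ charges $\{\theta_H=0\}$ when $k'>k$ and $\ell'\geq\ell$. The same holds for $\ell'<\ell$, since mass at $\theta_H=0$ would survive updating on further tails. Pooling now gives (6) with $\kappa=k+1$. □

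### B.2 Proofs of Results in Section 4

*Proof of Proposition 4.* We adapt the construction that DDD use for their skeptical systems. Call a non-empty $K\subseteq A$ a *minimal face* of $p$ if it is minimal with $p|_{\Sigma_K}\neq0$. Such a restriction vanishes on all proper faces of $\Sigma_K$, so it is divisible by $\prod_{a\in K}\theta_a$ if $|K|\geq2$. Among the polynomials $q$ on $\Sigma_K$ that vanish on all proper faces, define a set $\mathcal P_K^s$ as follows.

- For finite $s$, require $\int q\,\theta_a^s\,d\mathrm{Ha}_K>0$ for all $a\in K$. The integrals converge because $s>-1$.
- For $s=\infty$, require a homogeneous form of $q$ to have a positive leading coefficient for every lexicographic ordering of the variables. The choice of form is irrelevant, because leading coefficients are multiplicative and $\sum_a\theta_a$ has leading coefficient $1$.

Each $\mathcal P^s_K$ is a convex cone without $0$. Let $\Psi^s(A)$ consist of the non-zero $p$ such that $p|_{\Sigma_K}\in\mathcal P^s_K$ for every minimal face $K$.

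*Coherence.* The set $\Psi^s(A)$ contains all monomials and is closed under positive scaling. Let $p_1,p_2\in\Psi^s(A)$, and consider the faces $K$ that are minimal among those on which $p_1$ or $p_2$ is non-zero. On such a face each $p_i$ is zero or belongs to $\mathcal P_K^s$, so the sum belongs to $\mathcal P_K^s$. These faces are therefore exactly the minimal faces of $p_1+p_2$, and $p_1+p_2\in\Psi^s(A)$.

*Representation insensitivity.* The polynomial $(p\circ R_\rho)\theta^m$ is non-zero on $\Sigma_K$ if and only if $K\supseteq A[m]$ and $p|_{\Sigma_{\rho(K)}}\neq0$. So its minimal faces $K$ are obtained by taking a minimal face $L$ of $p\vartheta^{R_\rho(m)}$, and adding to $A[m]$ one preimage of each element of $L\setminus\rho(A[m])$. For such a pair and $a\in K$, (5) gives

$$\int(p\circ R_\rho)\,\theta^m\theta_a^s\,d\mathrm{Ha}_K=c_a\int p\,\vartheta^{R_\rho(m)}\vartheta_{\rho(a)}^s\,d\mathrm{Ha}_L.$$

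Here $0<c_a<\infty$, because any class in $K$ with several elements consists of observed categories. This proves (RI) for finite $s$. For $s=\infty$, an ordering of $K$ induces one of $L$ by comparing the first elements of the classes. Every ordering of $L$ arises in this way, and the two leading coefficients agree.

*Specificity of $\Psi^\infty$.* Condition (SP) is trivial if $q$ is constant. Otherwise, the minimal faces of $q\theta^m$ are the sets $L\cup A[m]$, where $L$ is a minimal face of $q\vartheta^{m|_B}$. The two restrictions have homogeneous forms that differ by a monomial factor, so their leading coefficients agree.

*Lower previsions.* For all but finitely many $c$, the only minimal face of $(p-c)\theta^m$ is $A[m]$ if $m\neq0$, while the minimal faces are the vertices if $m=0$. For $c\neq p(e^a)$, an ordering that starts with $a$ gives the leading coefficient $p(e^a)-c$. Equation (3) follows. For $m\neq0$, the set $\mathcal M(m)$ is thus the convex hull of the finitely many distributions in (3). This gives (6) with $\kappa=1$ for finite $s$, and degeneracy for $s=\infty$. □

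### B.3 The Priors of a $\kappa$-Recurrent System

In Appendices B.3–B.5, $\Phi\in\mathbb C_{\mathrm r}$ is $\kappa$-recurrent. Call a count vector *large* if all its components are at least $\kappa$. For large $m$, all posteriors live on the interior of the simplex, and all monomials have positive lower prevision. By Lemma 10.2, the cone of *priors*

$$\mathcal F_A:=\theta^{-m}\,\mathcal C_A(m)$$

does not depend on the choice of a large $m$. Its members are Radon measures on the interior of $\Sigma_A$, possibly infinite. We give it the vague topology, defined by continuous test functions with compact support in the interior.

**Lemma 11.**

1. *There is a test function $\chi\geq0$ with $\int\chi\,d\mu>0$ for all non-zero $\mu\in\mathcal F_A$, for which the base $\{\mu\in\mathcal F_A:\int\chi\,d\mu=1\}$ is compact. In particular, $\mathcal F_A$ is closed.*
2. *Let $\rho\colon A\to D$ be onto and $\mu\in\mathcal F_A$. If $h\geq0$ is a bounded Borel function of the proportions $r$, with compact support, then $R_\rho(h\mu)\in\mathcal F_D$.*
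3. *If $m$ is large and $P\in\mathcal M_A(m)$, then almost every conditional law of $R_\rho(\theta)$ given $r$ belongs to $\mathcal M_D(R_\rho(m))$.*

*Proof of Lemma 11.* Fix a large $m$, and take non-negative test functions $\chi_j$ that increase to $1$ on the interior. By Dini's theorem, some $j$ has $\int\chi_j\,dP\geq1/2$ for all $P\in\mathcal M(m)$. Let $\chi:=\theta^m\chi_j$. The base is the image of $\mathcal M(m)$ under the continuous map $P\mapsto\theta^{-m}P/\int\chi_j\,dP$, which proves part 1.

For $P\in\mathcal M_A(m)$ and any count vector $k$, Lemma 10 gives

$$\vartheta^{R_\rho(k)}R_\rho(r^kP)=R_\rho(\theta^kP)\in\vartheta^{R_\rho(k)}\,\mathcal C_D(R_\rho(m)).$$

All these measures live on the interior, so $R_\rho(gP)\in\mathcal C_D(R_\rho(m))$ for $g=r^k$. Bernstein approximation extends this to non-negative continuous $g$ on the product of the closed simplices. Approximation in $L^1(P)$ extends it to all non-negative integrable functions of $r$. Taking $g=hr^{-m}$ proves part 2. Taking indicators shows that $\mathbb E[p\circ R_\rho\mid r]\geq\underline H_D(p|R_\rho(m))$ almost surely. Part 3 follows, since it suffices to check polynomials with rational coefficients. □

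**Lemma 12.** *Every non-zero prior has full support. Hence $\inf_{P\in\mathcal M_A(m)}P(U)>0$ for every large $m$ and every non-empty open $U\subseteq\Sigma_A$.*

*Proof of Lemma 12.* The second statement follows from the first by compactness and lower semicontinuity.

By Lemma 11.1, there is an $\epsilon\in(0,1/2)$ such that every non-zero binary prior charges $J:=[\epsilon,1-\epsilon]$. Let $Z$ be the support of a prior on any $A$, taken in the interior of the simplex. If $\theta\in Z$ and $\emptyset\neq E\subsetneq A$, then there is a $\theta'\in Z$ with $\theta'_E\in J$ and with the same proportions as $\theta$ within $E$ and within $A\setminus E$. To see this, apply Lemma 11.2 to the indicators of shrinking compact neighbourhoods of these proportions. We call the passage from $\theta$ to $\theta'$ *resetting* $E$.

Let $\nu$ be a non-zero binary prior, and let $A=B_1\cup B_2$ be a disjoint union with $|B_1|=|B_2|=2n$. By Lemma 10.1, the posterior of $\nu$ given $(2n\kappa,2n\kappa)$ is the law of $\theta_{B_1}$ under a member of $\mathcal M_A(\kappa,\dots,\kappa)$. Let $Z$ be the interior support of that member. Then $\theta_{B_1}\in\operatorname{supp}\nu$ for all $\theta\in Z$.

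Choose $\theta\in Z$ that maximises $\prod_a\theta_a$. Resetting a set $E$ with $n$ elements multiplies this product by at least $(\epsilon/\theta_E)^n\epsilon^{3n}$. Hence $\theta_E\geq\epsilon^4$. Fewer than $n$ coordinates exceed $1/n$. So each $B_i$ contains $n$ coordinates of size at most $1/n$, and their sum is at least $\epsilon^4$.

Fix $x\in(0,1)$ and $k\in\mathbb N$, let $\eta:=\epsilon^4/2k$, and take $n\geq1/\eta$. From these small coordinates we can greedily form disjoint sets $E_1,\dots,E_k$ with

$$0\leq\theta_{E_j\cap B_1}-x\eta\leq1/n,\qquad0\leq\theta_{E_j\cap B_2}-(1-x)\eta\leq1/n.$$

In particular $\theta_{E_j}\leq3\eta\leq\epsilon/2$. Reset these sets one after another. Each reset multiplies all coordinates outside the set by a common factor of at most $q:=(1-\epsilon)/(1-\epsilon/2)<1$, so the sets still waiting keep a mass of at most $\epsilon/2$. At the end, the mass outside $\bigcup_jE_j$ is at most $q^k$, and the proportions within each $E_j$ are unchanged. The final mass of $B_1$ is therefore within $q^k+1/(n\eta)$ of $x$. Letting $n\to\infty$ and then $k\to\infty$ gives $x\in\operatorname{supp}\nu$.

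We can now repeat the resetting argument with any compact interval $J\subset(0,1)$ of positive length. So the support of any prior is invariant under rescaling one coordinate and renormalising. A non-empty support is therefore the whole interior. □

From now on, $\mathcal F^d$ denotes $\mathcal F_{\{0,\dots,d\}}$, regarded as a cone of measures on $\mathbb R^d$ in log-ratio coordinates.

**Lemma 13.** *There is a constant $C$ such that, for all $\nu\in\mathcal F^1$, all $T\geq2$ and all intervals $I\subseteq[-T,T]$ of length at least $e^{-T}$,*

$$\nu([-T,T])\leq e^{CT^2}\nu(I).$$

*Proof of Lemma 13.* Identify the binary simplex with $[0,1]$. Let $\omega(\ell)$ be the infimum of $P(J)$ over all $P\in\mathcal M(\kappa,\kappa)$ and all open intervals $J\subseteq(0,1)$ of length $\ell$. It is positive by Lemma 12, since each such $J$ contains one of finitely many fixed open intervals.

Let $\ell\leq1/3$. By symmetry we may assume that $J\subseteq(0,2/3)$. Below, $c_1$ and $c_2$ are positive constants that depend only on $\Phi$. The update $\tilde P\in\mathcal M(\kappa,2\kappa)$ of $P$ satisfies $P\geq c_1\tilde P$. By Lemma 10.1, it is the law of $\theta_1$ under some $Q\in\mathcal M(\kappa,\kappa,\kappa)$.

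Let $u:=\theta_1+\theta_2$ and $r:=\theta_1/u$. Lemma 12 gives $Q(2/3<r<3/4)\geq c_2$. For almost every $r$, the conditional law of $u$ belongs to $\mathcal M(2\kappa,\kappa)$. By Lemma 10.2 it dominates $u^\kappa P'$ for some $P'\in\mathcal M(\kappa,\kappa)$. For $2/3<r<3/4$, the interval $J/r$ lies in $(0,1)$ and has length at least $4\ell/3$. It contains an interval of length $7\ell/6$ on which $u\geq\ell/6$. Hence

$$\omega(\ell)\geq c_1c_2\,(\ell/6)^\kappa\,\omega(7\ell/6).$$

Iterating $O(\log(1/\ell))$ times gives $\omega(\ell)\geq\exp(-C'\log^2(2/\ell))$.

On the log-odds range $[-T,T]$ we have $e^{-T}/4\leq\theta(1-\theta)\leq1$, and $\theta(1-\theta)$ is the derivative of $\theta$ with respect to the log-odds. So $I$ corresponds to an interval of length at least $e^{-2T}/4$. The claim follows because $\nu$ is a multiple of $[\theta(1-\theta)]^{-\kappa}P$ for some $P\in\mathcal M(\kappa,\kappa)$. □

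### B.4 Existence of Radial Priors

Let $c(t):=\sum_{a=1}^de^{t_a}=(1-\theta_0)/\theta_0$. The change of coordinates

$$t\mapsto(\log c(t),\,t_2-t_1,\dots,t_d-t_1)$$

preserves Lebesgue measure. Call a Radon measure on $\mathbb R^d$ *radial* if it is invariant under translations of the last $d-1$ new coordinates. Measures of the form $\phi(c(t))\,dt$ are radial, and so are their vague limits.

**Proposition 14.** *For every $d\geq1$, the cone $\mathcal F^d$ contains a non-zero radial measure.*

We prepare the proof with four lemmas. Throughout, $W$ is a large integer, $N:=\lceil e^{3W}\rceil$, and $|\cdot|$ is the maximum norm. The letter $C$ denotes positive constants that may change from line to line. They may depend on $\Phi$ and on fixed numbers such as $d$ and the bound $K$ below, but not on $W$. Asymptotic notation refers to $W\to\infty$ and is uniform in the same sense.

**Lemma 15.** *There are $\mu\in\mathcal F^N$ and $\delta\in(0,1/N]$ such that $f(x):=\mu(x+[-\delta,\delta]^N)$ satisfies $1\leq f\leq e^{W^4}$ on $[0,W]^N$.*

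*Proof of Lemma 15.* Take any non-zero $\mu\in\mathcal F^N$. Let $B\subseteq\{1,\dots,N\}$ be non-empty, with indicator vector $1_B$. The lines parallel to $1_B$ are the sets on which the proportions within $B$ and within its complement are fixed. Adding $\sigma1_B$ adds $\sigma$ to the log-odds of $B$. By Lemma 11.3, $\mu$ disintegrates over these lines into members of $\mathcal F^1$, with this log-odds as coordinate.

On $[-2W,2W]^N$, the log-odds is at most $8W$ in absolute value. Let $E$ be a compact subset of this cube, and let $|\sigma|\leq2W$. Applying Lemma 13 with $T=20W$ on every line that meets $E$ gives

$$\mu(E)\leq e^{CW^2}\mu\big(E+[\sigma-N^{-5},\sigma+N^{-5}]\,1_B\big).$$

Now let $x,x'\in[-1,W]^N$, and expand the positive and negative parts of $x'-x$ in binary. This writes $x'-x$, up to an error $N^{-5}$, as a sum of $O(W)$ vectors $\pm2^j1_B$. All intermediate points lie coordinatewise between $x$ and $x'$. With $Q_\delta:=[-\delta,\delta]^N$ and $\eta:=N^{-4}$, we obtain

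$$\mu(x+Q_\delta)\leq e^{CW^3}\mu(x'+Q_{\delta+\eta})\quad\text{for }0<\delta\leq1.\tag{7}$$

Let $M(\delta):=\mu(Q_\delta)$, which is positive by Lemma 12. Covering $Q_{1/N}$ by $4^N$ translates of $Q_{1/4N}$ gives $M(1/N)\leq4^Ne^{CW^3}M(1/2N)$. The interval $[1/2N,1/N]$ contains $\lfloor N^3/4\rfloor$ adjacent intervals of length $2\eta$, so $M$ cannot double across all of them. Choose a midpoint $\delta$ with $M(\delta+\eta)\leq2M(\delta-\eta)$. By (7),

$$e^{-CW^3}M(\delta-\eta)\leq f(x)\leq e^{CW^3}M(\delta+\eta)\quad\text{on }[0,W]^N.$$

Rescaling $\mu$ completes the proof. □

We now obtain priors on $d+1$ categories from $f$. A *configuration* is a pair $(x,\lambda)$, where $x\in[0,W]^N$ and $\lambda\colon\{1,\dots,N\}\to\{0,\dots,d\}$ takes each of the values $1,\dots,d$. With $\lambda(0):=0$, the associated pooling map has the log-ratio form

$$R_\lambda(y)_a=\log\frac{\sum_{i\geq1:\lambda(i)=a}e^{y_i}}{1+\sum_{i\geq1:\lambda(i)=0}e^{y_i}}.$$

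For $t\in\mathbb R^d$, let $t_0:=0$ and $t^\lambda:=(t_{\lambda(i)})_{i=1}^N$. Then $R_\lambda(y+t^\lambda)=R_\lambda(y)+t$, and $R_\lambda$ is $2$-Lipschitz. Call two measures on $\mathbb R^d$ *$\epsilon$-close* if they are the marginals of a measure on $\{(t,t'):|t-t'|\leq\epsilon\}$.

**Lemma 16.** *For every configuration, the translate by $R_\lambda(x)$ of the measure $f(x+t^\lambda)\,dt$ is $2/N$-close to a prior $\nu_{x,\lambda}\in\mathcal F^d$. Any average of these priors over configurations belongs to $\mathcal F^d$.*

*Proof of Lemma 16.* Consider the measure $1\{|y-t^\lambda-x|\leq\delta\}\,\mu(dy)\,dt$. Its $t$-marginal is $f(x+t^\lambda)\,dt$. Its $y$-marginal is $h\mu$, where

$$h(y):=\int1\{|y-t^\lambda-x|\leq\delta\}\,dt.$$

This function is invariant under adding any $t^\lambda$ to $y$, so it depends only on the proportions within the classes of $\lambda$. As a function of these, it is bounded and has compact support, uniformly in $x\in[0,W]^N$. By Lemma 11.2, $\nu_{x,\lambda}:=R_\lambda(h\mu)$ is a prior. The same holds for averages, since there are finitely many $\lambda$. Finally, $|y-t^\lambda-x|\leq\delta$ implies $|R_\lambda(y)-t-R_\lambda(x)|\leq2\delta$. □

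Next we choose configurations at random. For $v\in C[0,W]$, let $F(v):=\mathbb Ef(X_1,\dots,X_N)$, where the $X_i$ are independent with density proportional to $\max\{v(u),1\}e^{-u}$ on $[0,W]$. With $\beta$ a standard Brownian motion on $[0,W]$, let

$$G(v):=\mathbb E\,F(v+W^{-4}\beta).$$

Both $F$ and $G$ are continuous and take values in $[1,e^{W^4}]$. By Lemma 9,

$$|\log G(v+w)-\log G(v)|\leq W^7\sup|w'|\quad\text{for }w\in C^1[0,W]\text{ with }w(0)=0.\tag{8}$$

For a function $b$ supported inside $(0,W)$ and extended by zero, define $(S_tb)(u):=e^tb(u-t)$. Then $(S_tb)(u)e^{-u}$ is the translate by $t$ of $b(u)e^{-u}$.

Fix a bound $K$. Call a tuple $(b_0,\dots,b_d)$ of continuous functions on $[0,W]$ *admissible* if $2\leq b_0\leq K$ and if, for $a\geq1$, the function $b_a$ is supported in $[W/10,9W/10]$ and satisfies $0\leq b_a\leq K$ and $\int b_a\geq W/K$. Let $\tau_a:=\log(\int b_a/\int b_0)$.

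**Lemma 17.** *For every admissible tuple there is a probability measure $\pi$ on the configurations with $|R_\lambda(x)-\tau|\leq C/W$ such that, uniformly for $|t|\leq K$,*

$$G\Big(b_0+\sum_{a=1}^dS_{t_a}b_a\Big)=(1+o(1))\int f(x+t^\lambda)\,d\pi(x,\lambda).$$

*The measure $\pi$ depends measurably on the tuple, and does not depend on $t$ or $K$.*

*Proof of Lemma 17.* Let $\xi:=W^{-4}\beta$. The event $\sup|\xi|\leq1/W$ fails with probability at most $2e^{-W^5/2}$. On this event, let $\tilde b_0:=b_0+\xi\geq1$, and $\tilde b_a:=b_a$ for $a\geq1$. Given $\xi$, draw $N$ independent pairs $(\lambda(i),x_i)$ with joint density $\tilde b_a(u)e^{-u}/Z$ at $(a,u)$. The normalising constant satisfies $Z\leq(d+1)K+1$.

For $|t|\leq K$, the variables $x_i+t_{\lambda(i)}$ lie in $[0,W]$, and their density is proportional to $(\tilde b_0+\sum_aS_{t_a}b_a)(u)e^{-u}$. Hence

$$\mathbb E[f(x+t^\lambda)\mid\xi]=F\Big(b_0+\xi+\sum_aS_{t_a}b_a\Big).$$

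For each $a\in\{0,\dots,d\}$, the variables $e^{x_i}1\{\lambda(i)=a\}$ lie in $[0,e^W]$ and have mean $\int\tilde b_a/Z\geq W/C$. By Hoeffding's (1963) inequality, all $d+1$ sample means are within $1$ of their expectations, except with probability at most $2(d+1)\exp(-2Ne^{-2W})$. When they are, every label occurs and $|R_\lambda(x)-\tau|\leq C/W$.

Let $\pi$ be the law of $(x,\lambda)$ conditional on both events. Together they fail with probability $o(e^{-W^4})$. Since $1\leq f\leq e^{W^4}$ on $[0,W]^N$, this conditioning changes the expectation by a factor $1+o(1)$. □

The next lemma reduces the bound $W^4$ on the oscillation of $\log G$ to $C\log^2W$, on a suitable set. Write $\|w\|:=\max\{\sup|w|,\sup|w'|,\sup|w''|\}$. Let $\mathcal B$ be the set of $C^2$ functions supported in $[W/4,3W/4]$ with $\|w\|\leq1$.

**Lemma 18.** *If $v$ is continuous, $10\leq v\leq K$ and $w\in\mathcal B$, then*

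$$|\log G(v+w)-\log G(v)|\leq C\log^2W.$$

*Proof of Lemma 18.* We first show that, for any admissible pair $(b_0,b_1)$ with $b_1\in C^2$ and $\|b_1\|\leq K$,

$$|\log G(b_0+S_1b_1)-\log G(b_0+b_1)|\leq C\log^2W.\tag{9}$$

Let $g(t):=G(b_0+S_tb_1)$. By (8), $\log g$ is $CW^7$-Lipschitz on $[0,1]$. Let $I,I'\subseteq[0,1]$ be intervals of length $W^{-7}$, let $I''$ be the middle half of $I'$, and let $T:=8\log W$. For the configurations in Lemma 17 we have $|R_\lambda(x)|\leq C$. So Lemmas 16 and 13 give

$$\int_If(x+t^\lambda)\,dt\leq\nu_{x,\lambda}([-T,T])\leq e^{CT^2}\nu_{x,\lambda}(I''+R_\lambda(x))\leq e^{CT^2}\int_{I'}f(x+t^\lambda)\,dt.$$

Integrating against $\pi$ gives $\int_Ig\leq e^{C\log^2W}\int_{I'}g$. On each of these intervals $g$ varies by a bounded factor, and (9) follows.

Now let $J:=\lfloor W/8\rfloor$ and $z:=\sum_{j=1}^JS_{-j}w$. Then $\|z\|\leq1$, the support of $z$ lies in $[W/8,3W/4]$, and

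$$S_1z-z=w-S_{-J}w.$$

Choose a smooth $\chi_1\geq0$ that equals $2$ on $[W/8,3W/4]$, is supported in $[W/10,9W/10]$, and has $\|\chi_1\|\leq2$. Apply (9), with the bound $K+2$, to the two pairs

$$(v-\chi_1-z,\ \chi_1+z)\qquad\text{and}\qquad(v+S_1z-z-\chi_1,\ \chi_1).$$

Both have the same $b_0+S_1b_1$. Hence $\log G(v)$ and $\log G(v+w-S_{-J}w)$ differ by at most $C\log^2W$. Since $\|S_{-J}w\|\leq e^{-J}$, (8) allows us to remove the last term. □

*Proof of Proposition 14.* Fix a smooth $\psi\geq0$, supported in $[1/3,2/3]$, with $\int\psi=10$, and let $b(u):=\psi(u/W)$. Let $K$ be any sufficiently large fixed number, and let $|t|\leq K$. Then

$$\sum_{a=1}^dS_{t_a}b=c(t)\,b+w_t,$$

where $w_t(u)=\tilde w_t(u/W)$ and

$$\tilde w_t(y):=\sum_{a=1}^de^{t_a}\big[\psi(y-t_a/W)-\psi(y)\big].$$

The function $\tilde w_t$ is supported in $[0.3,0.7]$. It is $O(1/W)$, and so are its first three derivatives.

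We hide $w_t$ under a second random function. Let $\tilde\beta$ be a standard Brownian motion on $[0,1]$, and define $\gamma$ by $\gamma''=\tilde\beta$ and $\gamma(0)=\gamma'(0)=0$. Fix a smooth $\chi_2$ that equals $1$ on $[0.3,0.7]$ and is supported in $[1/4,3/4]$. Let

$$\zeta(u):=W^{-1/2}(\chi_2\gamma)(u/W).$$

Adding $W^{1/2}\tilde w_t''$ to $\tilde\beta$ turns $\zeta$ into $\zeta+w_t$. The derivative of this translation has $L^2$ norm $O(W^{-1/2})$. Moreover, the event $\Omega:=\{\|\zeta\|\leq W^{-1/4}\}$ fails with probability at most $2e^{-\sqrt W/C}$.

For $c>0$, define

$$\Gamma_c(w):=\begin{cases}G(10+cb+w)&\text{if }w\in\mathcal B,\\G(10+cb)&\text{otherwise,}\end{cases}\qquad\phi_W(c):=\mathbb E\,\Gamma_c(\zeta).$$

By Lemma 18, applied with a larger fixed bound, $\log\Gamma_{c(t)}$ has oscillation at most $C\log^2W$. Lemma 9 therefore gives

$$\mathbb E\,\Gamma_{c(t)}(\zeta+w_t)=(1+o(1))\,\phi_W(c(t)).$$

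Conditioning on $\Omega$ changes the left-hand side by a factor $1+o(1)$, because $e^{C\log^2W}e^{-\sqrt W/C}\to0$. On $\Omega$ we have $\zeta+w_t\in\mathcal B$. Hence

$$\mathbb E\Big[G\Big(10+\zeta+\sum_aS_{t_a}b\Big)\,\Big|\,\Omega\Big]=(1+o(1))\,\phi_W(c(t)).\tag{10}$$

On $\Omega$, the tuple $(10+\zeta,b,\dots,b)$ is admissible, and $\tau=O(W^{-1/4})$ because $\int b=10W$. Average its measure $\pi$ from Lemma 17 over $\zeta$, conditional on $\Omega$, and call the result $\bar\pi$. Let

$$g_W(t):=\int f(x+t^\lambda)\,d\bar\pi,\qquad\nu_W:=\int\nu_{x,\lambda}\,d\bar\pi.$$

By Lemma 16, $\nu_W$ is a non-zero member of $\mathcal F^d$ that is $o(1)$-close to $g_W(t)\,dt$. By Lemma 17 and (10), $g_W(t)=(1+o(1))\phi_W(c(t))$ for $|t|\leq K$. None of these objects depends on $K$, so this holds uniformly on every compact set.

Rescale $\nu_W$ into the compact base of Lemma 11.1, and rescale $g_W$ and $\phi_W$ by the same factor. Along a subsequence, $\nu_W$ converges vaguely to a non-zero $\nu\in\mathcal F^d$. By uniform continuity of test functions, $g_W(t)\,dt$ has the same limit, and then so does $\phi_W(c(t))\,dt$. Hence $\nu$ is radial. □

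### B.5 Proofs of Results in Section 5

*Proof of Theorem 5.* Describe a point by $\theta_0$ and the proportions within $\{1,\dots,d\}$. The radial measures are then exactly the measures

$$\sigma^{[d]}:=\frac{\sigma(d\theta_0)}{1-\theta_0}\otimes\mathrm{Ha}_{\{1,\dots,d\}},$$

where $\sigma$ is a Radon measure on $(0,1)$. If $\sigma=g(u)\,du/u$, then $\sigma^{[d]}=g(\theta_0)\,\mathrm{Ha}_{\{0,\dots,d\}}$ by (5).

Let $\mathcal K_d:=\{\sigma:\sigma^{[d]}\in\mathcal F^d\}$. This is a closed convex cone, and it is non-zero by Proposition 14. Pooling the categories $d$ and $d+1$ shows that $\mathcal K_{d+1}\subseteq\mathcal K_d$, by Lemma 11.2 and (5). Since $\mathcal K_1$ has a compact base, $\mathcal K:=\bigcap_d\mathcal K_d$ is non-zero and has a compact base too.

For $r\in(0,1)$, define the dilation $(U_r\sigma)(E):=\sigma(rE)$. Let $\rho$ pool the categories $0$ and $d+1$. Let $h\geq0$ be a continuous function of $r=\theta_0/(\theta_0+\theta_{d+1})$, with compact support in $(0,1)$. Then

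$$R_\rho\big(h\,\sigma^{[d+1]}\big)=\int_0^1h(r)\,(U_r\sigma)^{[d]}\,\frac{dr}{r(1-r)}.$$

This follows from (5) when $\sigma$ has a density, and by vague approximation in general. Letting $h$ concentrate at a point shows that $U_r\mathcal K_{d+1}\subseteq\mathcal K_d$. So $U_r\mathcal K\subseteq\mathcal K$.

The operators $U_r$ are linear and continuous, and $U_rU_{r'}=U_{rr'}$. By Lemma 12, they send non-zero members of $\mathcal K$ to non-zero members. Consider a non-zero closed convex subcone of $\mathcal K$ that is invariant under all of them, and fix $r$. The Schauder–Tychonoff theorem, applied to the normalised action of $U_r$ on the base, gives an eigenvector with a positive eigenvalue. The members of the subcone that satisfy this eigenvalue equation again form a non-zero closed convex invariant cone.

Apply this successively with $r_j:=2^{-2^{-j}}$, for $j=0,1,\dots$. By compactness, there is a non-zero $\sigma\in\mathcal K$ that is an eigenvector of every $U_{r_j}$. Since $r_{j+1}^2=r_j$, the eigenvalues are $r_j^s$ for a single real $s$. The powers of the $r_j$ are dense in $(0,1)$, so $U_r\sigma=r^s\sigma$ for all $r$. This means that $u^{-s}\sigma$ is dilation invariant. It is therefore a multiple of $du/u$.

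We have shown that $\theta_0^s\,\mathrm{Ha}_{\{0,\dots,d\}}\in\mathcal F^d$ for every $d$. By renaming, $\theta_a^s\,\mathrm{Ha}_A\in\mathcal F_A$ for all $A$ and $a\in A$, the case $|A|=1$ being trivial. For large $m$, it follows that $\theta^{m+se^a}\mathrm{Ha}_A\in\mathcal C_A(m)$. These measures are finite, so $s>-\kappa$, and the Dirichlet distribution with parameter $m+se^a$ belongs to $\mathcal M_A(m)$. Lemma 10.3 adds the unobserved categories. □

*Proof of Theorem 6.* By Theorem 5 with $\kappa=1$, and by (2), every recurrent $\Phi\in\mathbb C_{\mathrm r}$ is dominated by some $\Psi^s$ with $s\in(-1,\infty)$. The identity

$$\operatorname{Di}_A(\cdot|m)=\sum_{a\in A[m]}\frac{m_a}{m_A}\operatorname{Di}_A(\cdot|m+e^a)$$

gives $\Psi^1\preceq\Psi^0$, so we can take $s\neq1$.

Suppose that $\Psi^s\preceq\Psi^{s'}$, with $s,s'$ finite and $s\neq1$. Comparing the posteriors given $(1,1,1)$, we find constants $c_a\geq0$ with

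$$\theta_0^{s'}=c_0\theta_0^s+c_1\theta_1^s+c_2\theta_2^s$$

on the open simplex. If $s=0$, then $s'=0$. Otherwise, fixing $\theta_0$ shows that $c_1x^s+c_2(1-x)^s$ is constant on $(0,1)$. As $s\notin\{0,1\}$, differentiation gives $c_1=c_2=0$, and again $s'=s$. So the listed systems are pairwise incomparable.

If $s\neq1$ and $\Psi^s\preceq\Phi\in\mathbb C_{\mathrm r}$, then $\Phi$ is recurrent. So $\Phi\preceq\Psi^{s'}$ for some finite $s'$, which must equal $s$. Hence $\Psi^s$ is maximal. Conversely, a recurrent maximal system is equivalent to a listed system that dominates it. □

### B.6 Proofs of Results in Sections 6 and 7

*Proof of Theorem 7.* Equation (2) deals with $m=0$, so we consider only $m\neq0$.

*The non-degenerate case.* By Proposition 3, $\Phi$ is $\kappa$-recurrent for some $\kappa$. Suppose that $n\to\infty$ and $k/n\to x\in(0,1)$. Every member of $\mathcal M(k,n-k)$ is proportional to $\theta^{k-\kappa}(1-\theta)^{n-k-\kappa}P$ for some $P\in\mathcal M(\kappa,\kappa)$. Outside any neighbourhood of $x$, this likelihood is exponentially smaller than its minimum over a sufficiently small neighbourhood of $x$. By Lemma 12, the posteriors therefore concentrate at $x$, uniformly in $P$. This is the argument of Diaconis and Freedman (1990).

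Let $m$ be a count vector on $B$ without zero components, and let $c<\underline H_B(p|m)$. Write $p-c$ as a homogeneous polynomial $q$ of degree $j\geq1$. We show that $\operatorname{Di}_B(q|m)\geq0$. Together with Lemma 10.3, this gives $\Phi\preceq\Phi_{\mathrm H}$.

Let $L:=j+\max_bm_b$. Extend $m$ to a count vector $m'$ on a set $A\supseteq B$ that has exactly $M$ categories with each of the counts $1,\dots,L$. Let $n:=m'_A$. Consider the count vectors $k=m'+k'$, where $k'$ is supported in $B$ and $k'_B<j$. For such a $k$ and for $b\in B$, let $E:=\{a\in A:k_a=k_b\}$. As $M\to\infty$, we have $|E|=M+O(1)$, and $k_E/k_A$ tends to a limit in $(0,1)$.

Fix a small $\epsilon>0$. For large $M$, pooling and the concentration just proved show that all the polynomials

$$\big[\epsilon\pm(\theta_E-k_E/k_A)\big]\theta^k$$

belong to $\Phi(A)$. So do the monomials $\theta^k$, and so does $q\theta^{m'}$, by (SP). These polynomials and their images under permutations of $A$ form a finite subset of $\Phi(A)$, whose convex hull avoids $0$. Some linear functional $\Lambda$ is therefore positive on all of them. By averaging, we may take $\Lambda$ to be permutation invariant.

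Then $\Lambda(\theta_a\theta^k)$ is the same for all $a\in E$. For large $M$, it follows that

$$\frac{\Lambda(\theta_b\theta^k)}{\Lambda(\theta^k)}=\frac{k_E/k_A+O(\epsilon)}{|E|}=\frac{k_b+O(\epsilon)}n,$$

with constants that depend only on $m$ and $j$. We multiply $j$ such ratios and compare the result with the Dirichlet moments of degree $j$. This gives

$$0<n^j\,\frac{\Lambda(q\theta^{m'})}{\Lambda(\theta^{m'})}=m_B(m_B+1)\cdots(m_B+j-1)\operatorname{Di}_B(q|m)+O(\epsilon).$$

Now let $\epsilon\to0$.

*The degenerate case.* Suppose that $\Phi\not\preceq\Psi^\infty$. Then for some $m$ and $a\in A[m]$, the point mass at $e^a$ is not in $\mathcal M_A(m)$. By compactness, $\underline H_A(1-\theta_a|m)>0$. Pooling all categories other than $a$ gives

$$\theta_H^k\theta_T^\ell(\theta_H-c\theta_T)\in\Phi(\{H,T\})$$

for some $c>0$, where $\ell=m_a\geq1$ and $k=m_A-m_a$.

Take categories $H,T_1,\dots,T_j$ with counts $k,\ell,\dots,\ell$. By (SP), each polynomial $\theta_H-c\theta_{T_i}$, multiplied by the monomial for these counts, belongs to the system. Adding these polynomials and pooling the $T_i$ gives

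$$\theta_H^k\theta_T^{j\ell}(j\theta_H-c\theta_T)\in\Phi(\{H,T\}).$$

So $\varphi(k+j\ell,k)\geq c/(j+c)>0$ for every $j$. By monotonicity, $\varphi(n,k)>0$ for all $n\geq k$. Lemma 10.2 now yields

$$\underline H(\theta_H\theta_T|(k,k))\geq\varphi(2k,k)\,\varphi(2k+1,k)>0,$$

which contradicts degeneracy.

Finally, $\Phi_{\mathrm H}$ and $\Psi^\infty$ both belong to $\mathbb C_{\mathrm{rs}}$, and their sets of posteriors given $(1,1)$ are disjoint. They are therefore incomparable, and both are maximal. □

*Proof of Corollary 8.* The assessments remain satisfied when we pass to a dominating system. Both equivalences therefore follow from Theorems 6 and 7 and Proposition 4. For $m\neq0$ and $p$ of degree $j$ with rational coefficients, $\operatorname{Di}_A(p|m+se^a)$ is a polynomial in $s$ with rational coefficients, divided by $\prod_{i=0}^{j-1}(m_A+s+i)>0$. By (3), the first question asks whether finitely many polynomial inequalities in one real variable have a common solution, and this is decidable. The second requires only comparisons of rational numbers. □
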